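# The Optimal Rate of Randomized Coordinate Descent with Predetermined Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much momentum can accelerate randomized coordinate descent on a given least-squares problem. We allow all methods with predetermined scalar coefficients, which may vary in time and involve all past steps. Columns are drawn by independent Poisson sampling with predetermined intensities. For every matrix, we prove an exact formula for the least number of sampled columns per unit decrease of the logarithm of the root-mean-square error. The formula is a stochastic counterpart of the Green's function formula for polynomial iterations. For $m\times n$ matrices with independent entries uniform on $[c,1]$ and $n/m\to r\in(0,1)$, its value is $(2+o(1))mn/(m-n)$ in probability, provided that $\log\frac1{1-c}=o(n)$. We also treat ordinary uniform sampling, for matrices with unit columns and $\sigma_{\min}^2\ge\lambda$. There the Nesterov accelerated method (NARCD) is worst-case optimal among predetermined methods, including the leading constant, as $n\to\infty$ and then $\lambda\to0$.

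**Keywords:** randomized coordinate descent; momentum; optimal convergence rate; Green's function; Marchenko–Pastur law

**MSC:** 65F10; 65F20; 31A15; 90C25

## 1. Introduction

We study the least-squares problem
$$\min_x\|b-Ax\|^2,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
where $A$ has no zero column. Randomized coordinate descent (RCD) [2] solves (1) by reading one random column at a time. Wang, Li, Bao and Zhang [1] compared two ways of speeding it up: NARCD, which follows Nesterov's scheme [3–5], and the heavy ball method RCDm [6]. In their tests on matrices with entries uniform on $[c,1]$, NARCD was the faster one, and its advantage grew with the correlation of the columns. Both methods nevertheless slowed down as $c$ increased. This raises the question of what the best possible momentum method achieves on a given matrix.

For exact gradients the answer is classical [7]. Polynomial iterations designed for a spectral set $E$ need $1/G_E(0)$ steps per unit decrease of the logarithmic error, where $G_E$ is the Green's function of $E$ with pole at infinity. We prove the corresponding result for sampled coordinates. Let $\lambda_1,\dots,\lambda_d$ be the positive eigenvalues of $M=A^TA$, and put
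$$W(z)=\sum_{i=1}^d\frac{\lambda_i^2}{|z-\lambda_i|^2}.$$
Theorem 1 shows that, over all predetermined momentum rules with Poisson sampling, the optimal number of columns per unit of logarithmic error is
$$\tau(A)=\inf_E\frac{1}{G_E(0)}\int W\,d\omega_E.\tag{2}$$
Here $\omega_E$ is the equilibrium measure of $E$, and $E$ ranges over the compact neighborhoods of $\{\lambda_i\}$ in $\mathbb C$ that neither contain nor surround $0$. Shrinking $E$ increases $G_E(0)$, but it moves $\omega_E$ toward the poles of $W$, which measures the price of the sampling noise.

We give two applications.

- For the test matrices of [1], with $n/m\to r\in(0,1)$ and $\log\frac1{1-c}=o(n)$, we have $\tau(A)=(2+o(1))mn/(m-n)$ in probability (Corollary 1). The correlation has no effect at leading order.
- Suppose that the columns have unit norm, $M\succeq\lambda I$, and one uniformly random column is read per step. The best worst-case cost of a predetermined rule is then $(1+o(1))n/\sqrt\lambda$ as $n\to\infty$ and then $\lambda\to0$, and NARCD attains it (Theorems 3 and 4). This is half the cost given by the exponent in [1].

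We count sampled columns only, and not the vector operations or the work of finding the coefficients. Preconditioning and coefficients computed from the iterates lie outside the model.

Earlier lower bounds for coordinate methods [4,9–11] concern specially built instances and leave constant factors open. Exact second-moment analyses such as [12,13] treat particular families of momentum methods. The closest idea known to us is due to Yarotsky [14], who represents stationary methods with memory by contours in the complex plane and designs contours for power-law spectra. Kelner et al. [15] exploit spectral gaps by step-size schedules and use Green's functions for deterministic lower bounds. Block solves and preconditioning can also remove large eigenvalues [16,17]. To our knowledge, the optimum over all time-varying rules for a given matrix has not been determined before.

Poisson sampling is used as in continuized acceleration [8]. The basis in Lemma 4 is of the type used in the spectral theory of multiply connected domains [18,19]. The shifted energy in Theorem 3 is suggested by the analysis of the triple momentum method [20].

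Throughout, $A_i$ is the $i$th column of $A$, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the vector of ones, and $x^*$ is a solution of (1). We write $\|x\|_M^2=x^TMx$ and $\log^+=\max\{\log,0\}$. The pseudoinverse of $M^{1/2}$ is $M^{+/2}$, and $d^2z$ denotes area measure.

Section 2 proves (2). Section 3 evaluates it for random and correlated data. Section 4 treats NARCD, and Section 5 concludes.

## 2. Randomized Coordinate Descent with Arbitrary Momentum

A *rule* is a choice of the parameters $K$, $h_{kj}$ and $p_{ki}$ in Algorithm 1. They may depend on $A$ in any way, but not on $b$, $x_0$ or the samples.

---

**Algorithm 1** Randomized coordinate descent with predetermined momentum

**Input:** $A$, $b$, $x_0$, real coefficients $h_{kj}$ $(0\le j<k\le K)$, intensities $p_{ki}>0$.

1. Set $y_0=x_0$.
2. **for** $k=0,\dots,K-1$ **do**
3. Draw independent Poisson variables $N_{ki}$ with means $p_{ki}$, $i=1,\dots,n$.
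4. Set $\hat g_k=\sum_i (N_{ki}/p_{ki})\langle A_i,Ay_k-b\rangle e_i$.
5. Set $y_{k+1}=x_0-\sum_{j\le k}h_{k+1,j}\,\hat g_j$.
6. **end for**

**Output:** $y_K$

---

The *cost* of a rule is its expected number of samples, $B=\sum_{k,i}p_{ki}$. It has *accuracy* $\varepsilon$ if
$$\mathbb E\|A(y_K-x^*)\|^2\le\varepsilon^2\|A(x_0-x^*)\|^2\quad\text{for all }x_0.$$
Let $C(\varepsilon)$ be the infimum of the costs of rules with accuracy $\varepsilon$.

**Remark 1.** A *uniform rule* is obtained by replacing steps 3 and 4 with $\hat g_k=n\langle A_i,Ay_k-b\rangle e_i$, where $i$ is drawn uniformly and independently at each step. For unit columns, RCD, RCDm and NARCD are uniform rules. We return to uniform rules in Section 4.

For a strictly lower triangular $K\times K$ matrix $H$, with indices starting at $0$, define the polynomial matrices
$$S(z)=(I+zH)^{-1},\qquad T(z)=I-S(z).$$

**Lemma 1.** *Let $a\in\mathbb R^K$, let $g$ be independent of the samples, and suppose that*
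$$g_k=a_kg-\sum_{j<k}H_{kj}M\hat g_j,\qquad \hat g_k=\operatorname{diag}(N_{ki}/p_{ki})\,g_k.$$
*Put $\xi_k=\hat g_k-g_k$. Then*
$$g_k=(Sa)_k(M)\,g-\sum_{j<k}T_{kj}(M)\,\xi_j.\tag{3}$$
*The $\xi_j$ have mean zero and are uncorrelated with each other and with $g$. Moreover, $\mathbb E\,\xi_j\xi_j^T=\operatorname{diag}(\mathbb E g_{j,i}^2/p_{ji})$.*

**Proof.** On an eigenspace of $M$ with eigenvalue $\lambda$, the recursion reads $(I+\lambda H)\hat g=ag+\xi$. This gives (3). The variables $N_{ji}/p_{ji}-1$ are independent of each other and of the past, with mean $0$ and variance $1/p_{ji}$. This gives the remaining claims. □

Call a polynomial $P$ *admissible* if $|P(0)|>1$ and $|P(\lambda_i)|<1$ for all $i$. Define a measure $\mu_P$ and a number $J(P)$ by
$$\int\varphi\,d\mu_P=\frac1{2\pi}\int_0^{2\pi}\sum_{P(z)=e^{i\theta}}\varphi(z)\,d\theta,\qquad J(P)=\int W\,d\mu_P,$$
where roots are counted with multiplicity. Jensen's formula gives
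$$\log^+|P(z)|=\int\log|z-\zeta|\,d\mu_P(\zeta)+\text{const}.\tag{4}$$

Call a compact set $E$ *admissible* if all $\lambda_i$ lie in its interior and $0$ lies in the unbounded component of its complement. We define $\tau(A)$ as the infimum (2) over admissible sets. By Bernstein's lemma for Fekete polynomials [21, Theorem 5.5.7], each such $E$ has polynomials $P_l$ of degree $l$ with
$$|P_l|\le e^{lG_E}\ \text{ on }\mathbb C,\qquad \tfrac1l\log|P_l(0)|\to G_E(0).\tag{5}$$

**Lemma 2.** *For admissible $P$,*
$$J(P)=\frac2\pi\int_{\mathbb C}\log^+|P(z)|\sum_i\frac{\lambda_i^2}{|z-\lambda_i|^4}\,d^2z.\tag{6}$$
*The same formula holds for $\int W\,d\omega_E$, with $G_E$ in place of $\log^+|P|$. Moreover,*
$$\tau(A)=\inf_P\frac{J(P)}{\log|P(0)|},\tag{7}$$
*where the infimum may be taken over either complex or real admissible polynomials.*

**Proof.** The function $\log^+|P|$ vanishes near each $\lambda_i$, grows logarithmically, and has Laplacian $2\pi\mu_P$ by (4). Also $W=O(|z|^{-2})$ at infinity, and $\Delta|z|^{-2}=4|z|^{-4}$. Green's identity therefore gives (6). The same argument applies to $G_E$, whose Laplacian is $2\pi\omega_E$.

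For $E=\{|P|\le1\}$ we have $G_E=\log^+|P|/\deg P$ and $\omega_E=\mu_P/\deg P$. This proves "$\le$" in (7). Inserting the polynomials (5) in (6) proves "$\ge$". Finally, replacing $P(z)$ by the real polynomial $P(z)\overline{P(\bar z)}$ doubles $\log|P(0)|$ and, by (6), at most doubles $J(P)$. □

For the lower bound, we feed the output of a rule back into its input. This turns the level set of its residual polynomial into a spectrum, which can be compared with the noise.

**Lemma 3.** *If a rule has cost $B$ and accuracy $\varepsilon$, then for every $s>0$,*
$$(1+s^{-2})\,B\ \ge\ \tau(A)\log\frac1{(1+s)\sqrt d\,\varepsilon}.\tag{8}$$

**Proof.** We may assume that the logarithm is positive. Fix $\eta>\sqrt d\,\varepsilon$ with $(1+s)\eta<1$. Let $H=(h_{kj})_{k,j<K}$ and $h=(h_{Kj})_{j<K}$, and put
$$q(z)=S(z)\mathbf 1,\qquad t(z)=z\,h^TS(z),\qquad R(z)=1-t(z)\mathbf 1.$$

*Step 1: second moments.* Choose $x_0$ at random so that $A(x_0-x^*)$ is a standard Gaussian vector in the range of $A$. The gradients $g_k=M(y_k-x^*)$ satisfy Lemma 1 with $a=\mathbf 1$ and $\mathbb E g_0g_0^T=M$. The output satisfies $g_K=R(M)g_0-\sum_jt_j(M)\xi_j$.

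For $\delta\ge0$, define recursively
$$\Gamma_k=q_k(M)^2M+\sum_{j<k}T_{kj}(M)D_jT_{kj}(M),\qquad D_k=\operatorname{diag}\Big(\frac{(\Gamma_k)_{ii}+\delta}{p_{ki}}\Big),$$
and let $D=\operatorname{diag}(D_0,\dots,D_{K-1})$. We regard $T(M)$, $q(M)$ and $t(M)$ as block matrices.

When $\delta=0$, the matrices $\Gamma_k$ and $D_k$ are the second moments of $g_k$ and $\xi_k$. The left side of
$$\sum_iR(\lambda_i)^2+\|M^{+/2}t(M)D^{1/2}\|_F^2\le\eta^2\tag{9}$$
then equals $\mathbb E\|A(y_K-x^*)\|^2\le d\varepsilon^2$. By continuity we can fix $\delta>0$ for which (9) holds, and then $D$ is invertible. Summing $\operatorname{tr}(D_k^{-1}\Gamma_k)\le\sum_ip_{ki}$ over $k$ gives
$$X^2+Y^2\le B,\qquad X=\|D^{-1/2}q(M)M^{1/2}\|_F,\qquad Y=\|D^{-1/2}T(M)D^{1/2}\|_F.\tag{10}$$

*Step 2: closing the loop.* Let $w\in\mathbb C$ with $|w|=(1+s)\eta$. By (9), $|R(\lambda_i)-w|\ge s\eta$ for all $i$. Set $H_w=H-\mathbf 1h^T/(1-w)$. Since $\det(I+zH)=1$, the matrix determinant lemma gives
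$$\det(I+zH_w)=\frac{R(z)-w}{1-w}.$$
Thus the nonzero eigenvalues of $H_w$ are the numbers $-1/z$ with $R(z)=w$. By the Sherman–Morrison formula,
$$T_w(\lambda):=I-(I+\lambda H_w)^{-1}=T(\lambda)-\frac{q(\lambda)t(\lambda)}{R(\lambda)-w}.\tag{11}$$
The nonzero eigenvalues of the block matrix $T_w(M)$ are therefore the numbers $\lambda_i/(\lambda_i-z)$ with $1\le i\le d$ and $R(z)=w$.

*Step 3: comparison.* Schur's inequality [22] bounds the sum of the squared moduli of the eigenvalues of a matrix by its squared Frobenius norm. We apply it to $D^{-1/2}T_w(M)D^{1/2}$. Since $t(0)=0$, the last term of (11) contributes
$$\big[D^{-1/2}q(M)M^{1/2}\big]\,(R(M)-wI)^{-1}\,\big[M^{+/2}t(M)D^{1/2}\big].$$
The middle factor acts on the range of $M$, where its norm is at most $1/(s\eta)$. By (9), the product has Frobenius norm at most $X/s$. Hence, by (10),
$$\sum_{R(z)=w}W(z)\le(Y+X/s)^2\le(1+s^{-2})B.$$

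The polynomial $P=R/((1+s)\eta)$ is admissible, and $P(0)=1/((1+s)\eta)$. Averaging over $\arg w$ gives $J(P)\le(1+s^{-2})B$. Now apply (7) and let $\eta\downarrow\sqrt d\,\varepsilon$. □

Schur's inequality is an equality for normal matrices. To attain the bound, we build a rule from multiplication operators on the curve $|P|=1$.

**Lemma 4.** *Let $P$ be real and admissible, with no critical point on $L=\{|P|=1\}$, and let $\delta>0$. For each $l\ge1$ there is a rule with cost at most $(1+\delta)(l+1)J(P)$ and accuracy $C|P(0)|^{-l}$, where $C$ does not depend on $l$.*

**Proof.** Let $N=\deg P$. We have $d\mu_P=|P'|\,|dz|/2\pi$ on $L$.

*Step 1: a periodic basis.* Let $\mathcal R$ be the space of real rational functions that vanish at infinity and have all their poles in $\{|P|<1\}$. Let $\mathcal H$ be its closure in $L^2(\mu_P)$. By symmetry under conjugation, inner products in $\mathcal H$ are real.

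For $f\in\mathcal R$, the coefficient of $z^{-k-1}$ at infinity is
$$c_k(f)=\frac1{2\pi i}\oint_Lz^kf(z)\,dz.$$
This formula extends $c_k$ continuously to $\mathcal H$. Let $V_k\subset\mathcal H$ be the common kernel of $c_0,\dots,c_{k-1}$. Since $(z-\lambda_1)^{-k-1}\in V_k\setminus V_{k+1}$, the space $V_k\ominus V_{k+1}$ is spanned by a unit vector $f_k$.

Division by $P$ is an isometry that maps $\mathcal R\cap V_k$ onto $\mathcal R\cap V_{k+N}$. These spaces are dense in $V_k$ and $V_{k+N}$, because the latter are closed and have finite codimension. We may therefore take $f_{k+N}=f_k/P$.

Let $j,k<N$. Since $\bar P=1/P$ on $L$, orthonormality gives $\int f_j\bar f_kP^{\kappa}\,d\mu_P=0$ for every nonzero integer $\kappa$. By uniqueness of Fourier coefficients,
$$\sum_{P(z)=e^{i\theta}}f_j(z)\overline{f_k(z)}=\delta_{jk}\quad\text{for almost every }\theta.$$
So the $N\times N$ matrix of the values of $f_0,\dots,f_{N-1}$ at the roots of $P=e^{i\theta}$ is unitary. Consequently,
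$$\sum_{k<N}|f_k|^2=1\quad\mu_P\text{-almost everywhere}.\tag{12}$$

*Step 2: the coefficients.* Let $K=lN+1$. Identify $\mathcal H/V_K$ with the series $\sum_{k<K}c_kz^{-k-1}$ modulo $z^{-K-1}$, and use $f_0,\dots,f_{K-1}$ as an orthonormal basis. Let $H$ be the matrix of formal multiplication by $-1/z$. It is real and strictly lower triangular.

For $\lambda\in\{\lambda_i\}$, the matrix $T(\lambda)$ represents multiplication by $\lambda/(\lambda-z)$. This operator preserves $\mathcal H$ and $V_K$. Bessel's inequality gives
$$\sum_kT_{kj}(\lambda)^2\le\beta_j(\lambda):=\int\frac{\lambda^2}{|z-\lambda|^2}|f_j|^2\,d\mu_P.\tag{13}$$
At $\lambda=0$ both sides vanish.

Let $a$ be the coordinate vector of the series $1/z$. Then $S(\lambda_i)a$ is the coordinate vector of $1/(z-\lambda_i)\in\mathcal H$, so its norm is bounded independently of $l$.

The coefficient of $z^{-1}$ in $P^lf$ depends only on $c_0(f),\dots,c_{K-1}(f)$. Let $u\in\mathbb R^K$ represent this functional. On $\mathcal H$ it equals $(2\pi i)^{-1}\oint_LP^lf\,dz$. Since $|P|=1$ on $L$, the norm of $u$ is bounded independently of $l$. On the other hand, evaluation at $1/z$ gives $u^Ta=P(0)^l$.

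After a sufficiently small perturbation of $a$, all $a_k$ are nonzero and
$$\|S(\lambda_i)a\|\le C_1,\qquad\|u\|\le C_1,\qquad|u^Ta|\ge\tfrac12|P(0)|^l,\tag{14}$$
with $C_1$ independent of $l$. Define the rule by
$$h_{kj}=H_{kj}\,a_j/a_k\quad(k<K),\qquad p_{ji}=(1+\delta)\,\beta_j(M)_{ii},\qquad y_K=\frac{\sum_{k<K}u_ka_ky_k}{u^Ta}.$$
The intensities are positive because $A$ has no zero column. The output is an affine combination of earlier points, so it has the form required by Algorithm 1. By (12), the cost is
$$(1+\delta)\int W\sum_{j<K}|f_j|^2\,d\mu_P\le(1+\delta)(l+1)J(P).$$

*Step 3: the error.* The scaled gradients $g_k=a_kM(y_k-x^*)$ satisfy Lemma 1 with $g=M(x_0-x^*)$. By (3), (13) and (14),
$$\sum_{k<K}\mathbb E\|g_k\|^2\le C_1^2\|g\|^2+\frac1{1+\delta}\sum_{j<K}\mathbb E\|g_j\|^2.$$
The sum is thus at most $C_1^2(1+1/\delta)\|g\|^2$. Since $M(y_K-x^*)=\sum_ku_kg_k/u^Ta$, the Cauchy–Schwarz inequality gives
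$$\mathbb E\|M(y_K-x^*)\|^2\le4C_1^4(1+1/\delta)\,|P(0)|^{-2l}\,\|M(x_0-x^*)\|^2.$$
The seminorms $\|Mx\|$ and $\|Ax\|$ are equivalent, which completes the proof. □

**Theorem 1.** *For every matrix $A$ without zero columns, the optimal cost of Algorithm 1 satisfies*
$$\lim_{\varepsilon\to0}\frac{C(\varepsilon)}{\log(1/\varepsilon)}=\tau(A)=\inf_{E\ \mathrm{admissible}}\frac1{G_E(0)}\int\sum_{i=1}^d\frac{\lambda_i^2}{|z-\lambda_i|^2}\,d\omega_E(z).$$

**Proof.** In (8), let $\varepsilon\to0$ and then $s\to\infty$. The lower limit is at least $\tau(A)$.

Conversely, let $P$ be real and admissible. Multiplying it by a constant slightly below $1$ removes any critical points from $\{|P|=1\}$ and, by (6), does not increase $J(P)$. Lemma 4 then shows that the upper limit is at most $J(P)/\log|P(0)|$. Apply (7). □

**Remark 2.** The optimum depends only on the singular values of $A$, although the sampling singles out the coordinate axes. It does not change when $A$ is multiplied by a nonzero scalar. No rank condition is needed. Hence the theorem also covers the corresponding Kaczmarz methods for a consistent system, which are coordinate methods for the transposed matrix.

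**Remark 3.** The rate $\tau(A)$ can also be reached with a fixed number of samples. Condition on the totals $\sum_iN_{ki}$. Stage $k$ then draws a fixed number of independent columns, with probabilities proportional to $p_{ki}$. Use the random start of Lemma 3. By the inequalities of Chebyshev and Markov, some choice of totals has at most $B+2\sqrt B$ samples and mean-square error at most $2d\varepsilon^2$. That choice has accuracy $\sqrt{2d}\,\varepsilon$. The lower bound does not extend to all methods with fixed totals, since time-varying probabilities could then imitate a deterministic sweep.

## 3. Random and Correlated Data

We first give a way of certifying lower bounds on $\tau(A)$.

**Lemma 5.** *Let $F(z)=\sum_ic_i/(\lambda_i-z)$ and $Q(z)=1-\sum_ic_i'/(\lambda_i-z)$, with $Q(0)=0$. If $\theta\ge0$ and $\operatorname{Re}F+\theta\log|Q|\le W$ away from the $\lambda_i$, then $\tau(A)\ge\theta$.*

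**Proof.** Let $P$ be admissible. The potential (4) vanishes near $\lambda_i$. Differentiating it there gives $\int(\lambda_i-z)^{-1}d\mu_P=0$, so $\int F\,d\mu_P=0$.

The function $Q$ is a ratio of monic polynomials of equal degree, and its poles are among the $\lambda_i$. By (4),
$$\int\log|Q|\,d\mu_P=\sum_{Q(z)=0}\log^+|P(z)|\ge\log|P(0)|.$$
Hence $J(P)\ge\theta\log|P(0)|$, and (7) applies. □

For example, let $v=\frac1d\sum_i\lambda_i/(\lambda_i-z)$. Then $2\operatorname{Re}v+2\log|1-v|\le|v|^2\le W/d$, so $\tau(A)\ge2d$. Unlike the deterministic case, exact knowledge of the eigenvalues never gives superlinear convergence.

Fix $r\in(0,1)$ and put $a=\sqrt r$. Let $\nu$ be the Marchenko–Pastur law with ratio $r$ and mean $1$. Its support is $I_r=[(1-a)^2,(1+a)^2]$. For $z\notin I_r$, define
$$s(z)=\int\frac{d\nu(x)}{x-z},\qquad F(z)=\int\frac{x\,d\nu(x)}{x-z},\qquad W_\infty(z)=\int\frac{x^2\,d\nu(x)}{|x-z|^2},$$
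and let $Q=1-(1-r)s$.

**Lemma 6.** *The function $Q$ maps the complement of $I_r$ in the Riemann sphere conformally onto the disk of radius $1/a$, with $Q(0)=0$ and $Q(\infty)=1$. Moreover,*
$$W_\infty=2\operatorname{Re}F+\frac{|Q|^2-1}{1-r|Q|^2}\ \ge\ 2\operatorname{Re}F+\frac2{1-r}\log|Q|=:\varphi.\tag{15}$$

**Proof.** Write $z=1+r-a(\zeta+1/\zeta)$ with $|\zeta|<1$. The Marchenko–Pastur equation $s=1/(1-r-z-rzs)$ [23] gives
$$s=\frac{\zeta}{a(1-a\zeta)},\qquad F=1+zs=\frac\zeta a,\qquad Q=\frac{a-\zeta}{a(1-a\zeta)}.$$
This proves the first claim. Next, for nonreal $z$, and hence by continuity for all $z\notin I_r$,
$$W_\infty=\frac{\operatorname{Im}(zF)}{\operatorname{Im}z}=\frac{|\zeta|^2(1+r-2a\operatorname{Re}\zeta)}{r(1-|\zeta|^2)}.$$
Substitution shows that both $W_\infty-2\operatorname{Re}F$ and $(|Q|^2-1)/(1-r|Q|^2)$ equal
$$\frac{(1+r)|\zeta|^2-2a\operatorname{Re}\zeta}{r(1-|\zeta|^2)}.$$
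Finally, $\frac{X-1}{1-rX}\ge\frac{X-1}{1-r}\ge\frac{\log X}{1-r}$ for $0<X<1/r$. □

**Theorem 2.** *Consider matrices of rank $n\to\infty$. Suppose that, after a common rescaling, the positive eigenvalues of $M$ consist of:*

1. *a bulk whose empirical distribution tends to $\nu$ and whose maximal distance from $I_r$ tends to $0$;*
2. *possibly $k$ outliers in $[\Lambda,2\Lambda]$, where $\Lambda\to\infty$ and $k\log\Lambda=o(n)$.*

*Then $\tau(A)/n\to2/(1-r)$.*

**Proof.** Define $s_n$, $F_n$ and $W_n$ like $s$, $F$ and $W_\infty$, using the empirical distribution of the bulk. The bulk has $n-o(n)$ members.

*Lower bound.* Let $\bar\lambda$ be the mean of the bulk, and put
$$Q_n=1-\frac{s_n}{s_n(0)},\qquad\kappa_n=\frac1{(1-r)s_n(0)\bar\lambda},\qquad\varphi_n=2\kappa_n\operatorname{Re}F_n+\frac2{1-r}\log|Q_n|.$$
Then $\kappa_n\to1$. By Lemma 5, it suffices to show that, for each $\delta>0$ and all large $n$, we have $\varphi_n\le(1+\delta)W_n$ away from the eigenvalues. Otherwise the inequality fails along a subsequence at points $z_n$ converging to some $z$ on the Riemann sphere. There are three cases.

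- Suppose $z\in I_r$. Then $\int x^2|x-z|^{-2}d\nu=\infty$, also at the endpoints, so weak convergence gives $W_n(z_n)\to\infty$. But $\varphi_n\le C\sqrt{W_n}$, by the Cauchy–Schwarz inequality and $\log|Q_n|\le|s_n|/s_n(0)$.
- Suppose $z\in\mathbb C\setminus I_r$. Then $\limsup\varphi_n(z_n)\le\varphi(z)\le W_\infty(z)=\lim W_n(z_n)$, and this limit is positive.
- Suppose $z=\infty$. Near infinity, $\varphi_n$ and $\varphi$ are real parts of holomorphic functions $\psi_n\to\psi$. The choice of $\kappa_n$ cancels the $1/z$ terms, so these functions vanish to second order at infinity. By the maximum principle, $|z_n|^2(\varphi_n-\varphi)(z_n)\to0$. Also $\varphi\le W_\infty$, and both $|z_n|^2W_n(z_n)$ and $|z_n|^2W_\infty(z_n)$ tend to $\int x^2d\nu>0$.

Each case contradicts the choice of $z_n$.

*Upper bound.* For $1<t<1/a$, let $E_t=I_r\cup\{|Q|\ge t\}$. By Lemma 6, this is a compact neighborhood of $I_r$ with $G_{E_t}(0)=\log t$. The measure $\omega_{E_t}$ is harmonic measure at infinity, so $\int F\,d\omega_{E_t}=F(\infty)=0$. Thus (15) gives
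$$\int W_n\,d\omega_{E_t}\to\frac{t^2-1}{1-rt^2}.\tag{16}$$

Fix $t$ and a large $l$, and take $P_l$ from (5) for $E_t$. If there are no outliers, let $P=P_l/2$. Otherwise let
$$P(z)=\tfrac12P_l(z)\Big(1-\frac{2z}{3\Lambda}\Big)^U.$$
Here the positive integer $U=O(\log\Lambda)$ is chosen so that $|P|<1$ on the disk $|z-3\Lambda/2|\le\Lambda$. With $\rho=\Lambda\log2/U\to\infty$, we have
$$\log^+|P(z)|\le lG_{E_t}(z)+\mathbb 1_{\{|z|>\rho\}}\,U\log(1+|z|/\Lambda).$$
In particular, $P$ is admissible for large $n$.

Insert this bound in (6). For the bulk, the first term contributes $l(n-k)\int W_n\,d\omega_{E_t}$, and the second contributes $O(n/\rho^2)=o(n)$. For an outlier $\lambda$, the integrand vanishes when $|z-\lambda|\le\Lambda/2$, and the substitution $z=\Lambda z'$ bounds the rest by $O(\log\Lambda)$. By (7) and (16),
$$\limsup_{n\to\infty}\frac{\tau(A)}n\le\frac{l}{\log|P_l(0)|-\log2}\cdot\frac{t^2-1}{1-rt^2}.$$
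As $l\to\infty$ and then $t\downarrow1$, the right side tends to $2/(1-r)$. □

**Corollary 1.** *Let $A$ have independent entries uniform on $[c,1]$, where $c=c_n\in[0,1)$, $\log\frac1{1-c}=o(n)$ and $n/m\to r\in(0,1)$. Then, with or without normalization of the columns,*
$$\tau(A)=(2+o(1))\frac{mn}{m-n}\quad\text{in probability}.$$

**Proof.** Write $A=\frac{1+c}2\mathbf 1\mathbf 1^T+\sigma X$, where $\sigma^2=(1-c)^2/12$ and the entries of $X$ have a fixed law with mean $0$ and variance $1$. Let $\Pi$ be the projection onto the vectors in $\mathbb R^m$ with zero sum. Then $M/(m\sigma^2)$ is the sum of $X^T\Pi X/m$ and a positive semidefinite matrix of rank one.

The spectral distribution of $X^T\Pi X/m$ tends to $\nu$, and its extreme eigenvalues tend to the endpoints of $I_r$ [23,24]. By interlacing, the $n-1$ smallest eigenvalues of $M/(m\sigma^2)$ form a bulk as in Theorem 2. The largest lies between $\|A\mathbf 1\|^2/(nm\sigma^2)$ and $\|A\|_F^2/(m\sigma^2)$, so it has order $n/(1-c)^2$.

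By Hoeffding's inequality, all column norms agree up to a factor $1+o(1)$. Normalization therefore preserves these properties after rescaling. Apply Theorem 2 along almost surely convergent subsequences. □

## 4. Optimality of Nesterov's Accelerated Randomized Coordinate Descent

We now assume $\|A_i\|=1$ and $M\succeq\lambda I$, and consider the uniform rules of Remark 1. The parameter $\gamma_k$ of NARCD in [1] increases to $1/\sqrt\lambda$, and we use this limiting value. With $\theta=\sqrt\lambda/n$ and $v_0=x_0$, the method is
$$\begin{aligned}y_k&=\frac{x_k+\theta v_k}{1+\theta},\\ x_{k+1}&=y_k-\langle A_i,Ay_k-b\rangle e_i,\\ v_{k+1}&=(1-\theta)v_k+\theta y_k-\lambda^{-1/2}\langle A_i,Ay_k-b\rangle e_i,\end{aligned}\tag{17}$$
where $i$ is uniform on $\{1,\dots,n\}$.

**Theorem 3.** *If $n\ge2$ and $0<\lambda\le1/8$, the iterates (17) satisfy*
$$\mathbb E\|A(x_k-x^*)\|^2\le2\lambda^{-1/3}\Big(1-2(1-4\lambda^{1/6})\frac{\sqrt\lambda}n\Big)^k\|A(x_0-x^*)\|^2.$$

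**Proof.** Translate so that $x^*=0$, and drop the index $k$. Put
$$\delta=\lambda^{1/3}\le\tfrac12,\qquad\lambda'=(1-\delta)\lambda,\qquad N=M-\lambda'I,\qquad\Phi=\|x\|_N^2+\lambda\|v\|^2.$$
Then $N\succeq\delta M\succeq\delta\lambda I$. Let $g=My$ and $w=(1-\theta)v+\theta y$, so that $y=(1-\theta)x+\theta w$. Since $N_{ii}=1-\lambda'$, the conditional expectations after one step are
$$\mathbb E\|x_+\|_N^2=\|y\|_N^2-\frac{1+\lambda'}n\|g\|^2+\frac{2\lambda'}n\|y\|_M^2,$$
$$\lambda\,\mathbb E\|v_+\|^2=\lambda\|w\|^2-2\theta\langle w,g\rangle+\frac1n\|g\|^2.$$
We add these, substitute $g=Ny+\lambda'y$ in the inner product, and use the identities
$$\|y\|_N^2-2\theta\langle w,Ny\rangle=(1-\theta)^2\|x\|_N^2-\|\theta w\|_N^2,$$
$$\lambda\|w\|^2-2\theta\lambda'\langle w,y\rangle=(1-\theta)^2\lambda\|v\|^2+2\theta(1-\theta)\delta\lambda\langle v,y\rangle+\theta^2(\lambda-2\lambda')\|y\|^2.$$
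Since $\lambda\le2\lambda'$, this yields
$$\mathbb E\Phi_+\le(1-\theta)^2\Phi-\|\theta w\|_N^2+2\theta\delta\lambda\|v\|\|y\|+\frac{2\lambda}n\|y\|_M^2.\tag{18}$$

Now $\|y\|_N^2\le2\|x\|_N^2+2\|\theta w\|_N^2$ and $\sqrt\delta=\sqrt\lambda/\delta=\lambda^{1/6}$. Hence
$$2\theta\delta\lambda\|v\|\|y\|\le2\theta\lambda^{1/6}\sqrt\lambda\,\|v\|\,\|y\|_N\le\theta\lambda^{1/6}\big(2\Phi+\|\theta w\|_N^2\big),$$
$$\frac{2\lambda}n\|y\|_M^2\le2\theta\lambda^{1/6}\|y\|_N^2\le4\theta\lambda^{1/6}\big(\Phi+\|\theta w\|_N^2\big).$$
We have $5\theta\lambda^{1/6}\le5/8$, so the terms in $\|\theta w\|_N^2$ have a nonpositive sum. Therefore
$$\mathbb E\Phi_+\le\big((1-\theta)^2+6\theta\lambda^{1/6}\big)\Phi\le\big(1-2\theta+8\theta\lambda^{1/6}\big)\Phi.$$
Finally, $\Phi_0\le2\|x_0\|_M^2$ and $\Phi_k\ge\delta\|x_k\|_M^2$. □

Let $K(\varepsilon)$ be the least number of steps of a uniform rule with accuracy $\varepsilon$, and put
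$$\tau_{\mathrm{unif}}(A)=\liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}.$$
Let $\tau_n(\lambda)$ be the supremum of $\tau_{\mathrm{unif}}(A)$ over matrices with $n$ unit columns and $M\succeq\lambda I$.

**Theorem 4.** *For every $\lambda\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{\tau_n(\lambda)}n\ge\frac1{\sqrt\lambda\,(1-\sqrt\lambda/2)}.$$
*For $\lambda<4^{-6}$ and $n\ge2$, the method (17) gives*
$$\frac{\tau_n(\lambda)}n\le\frac1{\sqrt\lambda\,(1-4\lambda^{1/6})}.$$
*The ratio of the two bounds tends to $1$ as $\lambda\to0$.*

**Proof.** The upper bound follows from Theorem 3.

For the lower bound, take $r=(1-\sqrt\lambda)^2$, so that $I_r$ has left endpoint $\lambda$. Split $I_r$ into $n_0$ intervals of equal $\nu$-mass, and take the mean of $\nu$ on each. These $n_0$ numbers lie in $I_r$ and have average $1$. By the Schur–Horn theorem [22], they are the eigenvalues of a real symmetric matrix $M_0$ with unit diagonal.

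Let $M$ be the direct sum of $\lfloor n/n_0\rfloor$ copies of $M_0$ and an identity matrix of order less than $n_0$. Put $A=M^{1/2}$. By (2),
$$\tau(A)\ge\lfloor n/n_0\rfloor\,\tau(M_0^{1/2}).\tag{19}$$

Run a uniform rule with $K$ steps and accuracy $\varepsilon$ from the random start of Lemma 3. Formula (3) still holds, and the $\xi_k$ are still uncorrelated. With $\Gamma_k=\mathbb Eg_kg_k^T$, their covariance is now $n\operatorname{diag}\Gamma_k-\Gamma_k$. By induction, $\Gamma_k$ is block diagonal with blocks of order at most $n_0$. Hence $\Gamma_k\preceq n_0\operatorname{diag}\Gamma_k$, and
$$\mathbb E\,\xi_k\xi_k^T\succeq(n-n_0)\operatorname{diag}\Gamma_k.$$

A second induction shows that Algorithm 1, with the same coefficients and $p_{ki}=1/(n-n_0)$, has second moments no larger than those of the uniform rule. Its mean-square error from the random start is thus at most $n\varepsilon^2$. That error is the trace of a positive semidefinite quadratic form in $A(x_0-x^*)$, so the rule has accuracy $\sqrt n\,\varepsilon$. Its cost is $Kn/(n-n_0)$. Theorem 1 gives
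$$\tau_{\mathrm{unif}}(A)\ge(1-n_0/n)\,\tau(A).$$

Together with (19), this shows that $\liminf_n\tau_n(\lambda)/n\ge\tau(M_0^{1/2})/n_0$. By Theorem 2, the right side tends to $2/(1-r)=2/(2\sqrt\lambda-\lambda)$ as $n_0\to\infty$. □

**Remark 4.** NARCD can still be far from optimal on a particular matrix. Along the lowest eigenvector of $M$, the mean of (17) evolves by a $2\times2$ matrix with determinant $(1-\theta)(1-\lambda_{\min}/n)/(1+\theta)$. Its spectral radius is at least the square root of this number. For any $\lambda\le\lambda_{\min}$, the cost per unit of logarithmic error is therefore at least of order $n/\sqrt{\lambda_{\min}}$. For the normalized matrices of Corollary 1,
$$\sqrt{\lambda_{\min}}\sim\frac{(1-c)(1-\sqrt r)}{2\sqrt{1+c+c^2}}.$$
So the cost of NARCD grows at least like $n/(1-c)$, while the optimal cost remains $(2+o(1))n/(1-r)$.

## 5. Conclusions

For predetermined momentum rules with Poisson sampling, formula (2) gives the optimal mean-square rate of randomized coordinate descent on every matrix. It explains two aspects of the comparison in [1]. Under uniform sampling, no predetermined rule improves the leading worst-case constant of NARCD for large, ill-conditioned problems. On the correlated test matrices, however, the slowdown of NARCD can be avoided, and the optimal cost is asymptotically $2mn/(m-n)$.

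The rules of Lemma 4 use a long memory and sampling intensities that depend on $A$. We do not know how many stored vectors are needed to approach $\tau(A)$ in general, or whether such a rule can be learned during the iteration at comparable cost.
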